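# Recovering Geometric Dynamics from Target States Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of geometric state evolution are trained on force labels, on trajectories, or on pairs of initial and target states. Without such data, one usually assumes that the observed states are in equilibrium. We prove that for a broad class of Langevin systems none of this is needed. The system lives on the $d$-dimensional torus. Its potential is a trigonometric polynomial of bounded order, with nondegenerate leading terms and an unknown interaction graph of bounded degree. Each sample is a single configuration, recorded after the dynamics has run for at least a fixed positive time. The initial state and the elapsed time are arbitrary and unobserved, and may differ between samples. We show that $\varepsilon^{-O(\log\log(1/\varepsilon))}\log d$ samples determine every coefficient of the potential to accuracy $\varepsilon$, in time polynomial in $d$. The bound holds at every fixed temperature and is uniform in the initial law and the elapsed time. The target states therefore determine the transition kernels, the bridges and the law of whole trajectories from any start. The proof continues the marginals of the snapshot to complex configurations, where the Boltzmann factor can be separated from the effect of the unknown past.

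## 1 Introduction

Predicting how a molecule or a material evolves requires knowing the forces that drive it. What can be learned about these forces depends on what was recorded. A simulation can store forces and trajectories. An experiment or a structure database often keeps only the final configuration of each system, with no record of how it was prepared or how long it evolved.

Existing approaches ask for more. The Geometric Diffusion Bridge of Luo et al. [1] learns the coupling between initial and target states. To capture the underlying Langevin dynamics it uses a chain of bridges through a recorded trajectory, and its guarantee [1, Theorem 3.5] concerns the limit in which the recording becomes infinitely fine. Methods for population dynamics drop the pairing but use marginals at several times [2, 3, 4]. Score matching and algorithms for graphical models use one marginal, but assume that it is the Gibbs law [5, 6, 7, 8] or a metastable law [9]. A single marginal far from equilibrium looks uninformative, because the unknown initial law is an infinite-dimensional nuisance that can imitate a change of potential. For spin systems, and for general analytic potentials, it can do so exactly (Proposition 4.1).

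In this work we show that this obstruction disappears for diffusions whose potential has finitely many Fourier modes and nondegenerate leading terms. Our main result, Theorem 3.4, is an algorithm that recovers such a potential from target states alone. It assumes only that each system followed the dynamics during the last $t_0$ units of time before it was recorded. The sample size is logarithmic in the dimension and almost polynomial in the accuracy. In particular, $O(\log d)$ snapshots recover the interaction graph when the interaction strengths are bounded below. This is the same order as for exact equilibrium samples.

Mathematically, the proof rests on a rigidity property of the Fokker–Planck equation. Marginals of the snapshot extend to complex configurations. Along certain complex rays, they equal the Boltzmann factor times a function that is extremely close to a polynomial in a coordinate $\zeta$ that vanishes at infinity. The initial law affects only this second factor. Conservation of mass prevents it from vanishing to high order. Dividing by a wrong Boltzmann factor leaves an essential singularity at $\zeta=0$, which can be detected from a moderate number of Fourier moments.

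The result is theoretical, and its constants are large. We complement it with lower bounds: the factor $\log d$ is necessary even with whole trajectories, and the rate $\varepsilon^{-2}$ cannot be attained from snapshots.

## 2 Background

### 2.1 Problem Definition

A geometric state is a point of $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Its coordinates may be torsion angles, which are invariant under rigid motions, or atomic positions in a periodic cell. The state evolves by

$$
dX_t=-\nabla H(X_t)\,dt+\sqrt2\,dW_t,\qquad H(x)=\sum_{\omega\in\Omega}\theta_\omega e^{i\omega\cdot x},\qquad \theta_{-\omega}=\overline{\theta_\omega}. \tag{1}
$$

Any other constant noise level reduces to (1) by changing time and measuring $H$ in units of temperature. The generator is $L=\nabla^2-\nabla H\cdot\nabla$, and $P_t=e^{tL}$.

The dictionary $\Omega=-\Omega\subset\mathbb Z^d\setminus\{0\}$ is known, and $|\omega|_1\le q$ for all $\omega\in\Omega$. A frequency is *active* if $\theta_\omega\neq0$. The active set is unknown. A frequency $v\in\Omega$ is *leading* if $\omega\cdot v<|v|^2$ for all $\omega\in\Omega\setminus\{v\}$. For instance, every frequency of maximal Euclidean length is leading. We assume:

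- **(A1)** $|\theta_\omega|\le B$ for all $\omega$, and each coordinate lies in the support of at most $\Delta$ active frequencies.
- **(A2)** For every active $\omega$ there is a leading $v$ with $|\theta_v|\ge\alpha$ and $\omega\cdot v\ne0$.

If $\Omega$ contains all frequencies of order at most $q$, then (A2) holds as soon as each pure harmonic $e^{iqx_j}$ has a coefficient of modulus at least $\alpha$. Section 4.1 gives further examples. No weak-coupling or mixing condition is imposed.

Fix $t_0>0$. A *snapshot law* of $H$ is a measure $\rho=\nu P_{t_0}$, where $\nu$ is any probability measure. This includes the law of $X_T$ for every initial law and every $T\ge t_0$, as well as mixtures of such laws and the Gibbs law. Our task is to estimate $\theta$ from independent samples, each drawn from some snapshot law.

Throughout, constants $C$ depend only on $(q,\Delta,B,\alpha,t_0)$. Thresholds and $o(\cdot)$ terms are uniform in $d$, $H$ and $\nu$.

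### 2.2 Fourier Form of the Dynamics

For a snapshot law $\rho$, define

$$
M_j(k)=\int L^j e^{-ik\cdot x}\,d\rho,\qquad j\ge0,\quad k\in\mathbb Z^d .
$$

The Fourier coefficients $M_0(k)$ can be estimated from data. The quantities $M_j(k)$ with $j\ge1$ are their time derivatives, and are not observed. Applying $L$ to a character gives

$$
M_{j+1}(k)=-|k|^2M_j(k)-\sum_{\omega}\theta_\omega\,(k\cdot\omega)\,M_j(k-\omega). \tag{2}
$$

By (A1), $\sum_\omega|\theta_\omega||k\cdot\omega|\le C|k|_1$.

## 3 Learning from Target States

We require three properties of an estimator:

- *One time point*: it sees one configuration per system, without labels.
- *No equilibrium*: the configurations need not be stationary or metastable.
- *No history*: it uses no information about the initial states or the elapsed time, beyond the lower bound $t_0$.

**Table 1: What different approaches require.**

| Approach | One time point | No equilibrium | No history |
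|---|:-:|:-:|:-:|
| Bridges and chains of bridges [1, 10] | ✗ | ✓ | ✗ |
| Population dynamics [2, 3, 4] | ✗ | ✓ | ✗ |
| Gibbs or metastable samples [5–9] | ✓ | ✗ | ✓ |
| Theorem 3.4 | ✓ | ✓ | ✓ |

Section 3.1 describes the structure shared by all snapshot laws. Section 3.2 states the main theorem, and Section 3.3 gives the algorithm. All proofs are in Appendix B.

### 3.1 The Complex Extension of a Snapshot

Fix a leading frequency $v$ and put

$$
a=\theta_v,\qquad \ell(k)=2k\cdot v,\qquad Q=\ell(v),\qquad k^\perp=k-\frac{\ell(k)}Q\,v,\qquad \beta=1-\frac1Q .
$$

We call $\ell(k)$ the *level* of $k$. We have $2\le Q\le 2q^2$, and $k^\perp$ lies in the lattice $\mathcal G=Q^{-1}\mathbb Z^d$. Moreover,

$$
k\cdot\omega=\frac{\ell(k)\ell(\omega)}{2Q}+k^\perp\cdot\omega^\perp,\qquad |\ell(\omega)|\le Q-1\quad\text{for }\omega\in\Omega\setminus\{\pm v\}. \tag{3}
$$

Let $S_v$ be the union of the supports of $v$ and of the active frequencies of nonzero level. Its size is at most $s_0=q+q^2\Delta$. Fix any set of coordinates $S\supset S_v$ with $|S|\le2s_0$. Subscripts $S$ and $S^c$ denote restrictions of a vector.

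For $w\in\mathbb C\setminus\{0\}$, define an array $F(w)$ indexed by $j\ge0$ and $p\in\mathcal G$:

$$
F(w)_j(p)=\sum_{k:\,k^\perp=p}M_j(k)\,w^{\ell(k)} .
$$

Its entries with $j=0$ describe the density of $\rho$, continued to complex values along $v$ and Fourier transformed in the other directions. For $0\le\lambda\le1$ we measure arrays by

$$
\|f\|_\lambda=\sup_{j,p}\frac{|f_j(p)|}{(2j)!}\exp\Big(|p_S|_1-(r+1)|p_{S^c}|_1+\lambda\big(|p|_1+2j\big)\Big),\qquad r=20q+1 .
$$

The first result says that, to leading order, a snapshot grows no faster than the Boltzmann factor.

**Proposition 3.1 (Growth).** *For all $j\ge0$, $k\in\mathbb Z^d$ and $y\ge0$,*

$$
|M_j(k)|\le\frac{(2j)!}{(10q)^{2j}}\exp\Big(|a|e^{Qy}+Ce^{(Q-1)y}-y|\ell(k)|-2|k^\perp_S|_1+r|k_{S^c}|_1\Big). \tag{4}
$$

*Consequently $F$ is holomorphic for the norm $\|\cdot\|_1$, and for $|w|\ge1$,*

$$
\|F(w)\|_1\le\exp\big(|a||w|^Q+C|w|^{Q-1}\big). \tag{5}
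$$

The second says that no initial law can suppress this growth. From now on we write $N=e^{Qy}$.

**Proposition 3.2 (The growth is attained).** *Suppose $|a|\ge\alpha/2$. There is a constant $C_*$ such that the following holds for all large $y$. Put $E=C_*N^\beta\log N$, and consider pairs $(w,p)$ with $|w|=e^y$ and $|p|_1\le C_*N^\beta$.*

1. *Some pair satisfies $|F(w)_0(p)|\ge2e^{|a|N-E}$.*
2. *Every pair with $|F(w)_0(p)|\ge e^{|a|N-E}$ satisfies $\big|aw^Q+|a|N\big|=o(N)$.*

Let $e_\omega$ be the shift $(e_\omega f)_j(p)=f_j(p-\omega^\perp)$, and define

$$
H_+(w)=\sum_{\ell(\omega)>0}\theta_\omega w^{\ell(\omega)}e_\omega,\qquad u(w)=e^{H_+(w)}F(w).
$$

Thus $u$ is the snapshot with the growing part of the Boltzmann factor removed.

**Proposition 3.3 (What remains is almost a polynomial).** *Suppose $|a|\ge\alpha/2$, and let $\varphi$ satisfy $ae^{iQ\varphi}=-|a|$. Let $0<\delta<1$, let $y$ be large in terms of $\delta$, and put $J=\lceil\delta^2N\rceil$. There is an array-valued polynomial $\Pi$ of degree at most $2QJ$ such that*

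$$
\|u(e^z)-\Pi(e^{-z})\|_0\le(C_0\delta)^J\qquad\text{whenever }|\operatorname{Re}z-y|\le1,\ \ |\operatorname{Im}z-\varphi|\le\delta .
$$

*The constant $C_0\ge1$ does not depend on $\delta$.*

The base $C_0\delta$ can be made as small as we like. On a radial segment, a function with a singularity at $\zeta=1/w=0$ cannot in general be approximated at such a rate.

### 3.2 Recovering the Dynamics

These three propositions lead to the main result.

**Theorem 3.4 (Target states determine the dynamics).** *For every $(q,\Delta,B,\alpha,t_0)$ there are a constant $K$ and an algorithm with the following property. Let $H$ satisfy (A1) and (A2), and let $0<\varepsilon\le1/16$ and $0<\gamma\le1/2$. Let $Y_1,\dots,Y_m$ be independent, each drawn from an arbitrary and unknown snapshot law of $H$. If*

$$
m\ \ge\ \varepsilon^{-K\log\log(1/\varepsilon)}\,\log(d/\gamma),
$$

*then with probability at least $1-\gamma$ the algorithm returns $\hat\theta$ with*

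$$
\max_{\omega\in\Omega}|\hat\theta_\omega-\theta_\omega|\le\varepsilon .
$$

*It uses $O(d^K\varepsilon^{-K}m)$ arithmetic operations and evaluations of elementary functions.*

The estimate controls whole trajectories, although none was observed.

**Corollary 3.5.** *Two potentials that satisfy (A1) and (A2) for the same dictionary and share a snapshot law are equal. Moreover, on the event of Theorem 3.4, let $\hat H$ be obtained by setting to zero all $\hat\theta_\omega$ of modulus at most $\varepsilon$.*

1. *If every active coefficient exceeds $2\varepsilon$ in modulus, then $\hat H$ and $H$ have the same active set.*
2. *For every initial law and every horizon $T$, the path measures $\mu,\hat\mu$ of $H,\hat H$ on $[0,T]$ satisfy $\operatorname{KL}(\mu\|\hat\mu)\le q^2\Delta^2\,Td\,\varepsilon^2$. The same bound holds for their endpoint couplings, and on average for their bridges.*

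### 3.3 Implementation

The algorithm uses a small constant $\delta$, a large constant $y_0$, and further large constants denoted by $K$. They are chosen in Appendix B.5. Put $N_0=e^{Qy_0}$. Let $y\in y_0+\mathbb N$ be the smallest value for which $J=\lceil\delta^2N\rceil\ge K\log(1/\varepsilon)$. Thus $N=O(\log(1/\varepsilon))$.

Given $p^*\in\mathcal G$, a set $S\supset\operatorname{supp}v$ and $x\in\mathbb R^S$, define

$$
f_S(w,x)=\sum_{k:\,k_{S^c}=p^*_{S^c}}M_0(k)\,w^{\ell(k)}e^{ik_S^\perp\cdot x}.
$$

A hat on $F$ or $f_S$ means that $M_0(k)$ is replaced by the empirical mean of $e^{-ik\cdot Y}$, and that terms with $|k|_\infty>KN$ are dropped.

**Algorithm 1.** For each leading frequency $v$, do the following.

1. *Locate.* Maximize $|\hat F(w)_0(p)|$ over $|p|_1\le C_*N_0^\beta$ and over $w$ in a fixed fine grid on the circle $|w|=e^{y_0}$. Let $(w^*,p^*)$ be a maximizer, and write the maximum as $e^{\mathfrak aN_0}$. Discard $v$ if $\mathfrak a<3\alpha/4$. Otherwise put $\hat a=-\mathfrak aN_0/(w^*)^Q$ and $\varphi^*=\arg w^*$.

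2. *Enumerate.* A candidate consists of a set $S'\supset\operatorname{supp}v$ with $|S'|\le s_0$, and coefficients $\theta'_\omega$ for the frequencies in $\Omega$ of positive level supported in $S'$. The coefficients lie on a grid of mesh $e^{-KN}$, with $|\theta'_\omega|\le B+1$ and $|\theta'_v-\hat a|\le\delta^3$. Other coefficients of positive level are zero. Write
$$H'_+(w,x)=\sum_{\ell(\omega)>0}\theta'_\omega w^{\ell(\omega)}e^{i\omega^\perp\cdot x}.$$

3. *Test.* Take $3QJ+1$ equally spaced nodes $\zeta$ on the segment from $\frac12e^{-y-i\varphi^*}$ to $e^{-y-i\varphi^*}$. Fit the values $e^{H'_+(1/\zeta,x)}\hat f_S(1/\zeta,x)$ by least squares with a polynomial in $\zeta$ of degree at most $2QJ$. Accept the candidate if the residual has Euclidean norm at most $(2C_0\delta)^J$ for every $S\supset S'$ with $|S|\le2s_0$, and every $x$ in a fixed fine grid of $(\mathbb R/2\pi Q\mathbb Z)^S$.

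4. *Record.* Take any accepted candidate. For $\ell(\omega)>0$, set $\hat\theta_\omega=\theta'_\omega$ and $\hat\theta_{-\omega}=\overline{\theta'_\omega}$.

Coefficients that are never recorded are set to zero.

## 4 Examples and Lower Bounds

### 4.1 Examples

**Torsional potentials.** Let $\Omega=\{\omega:0<|\omega|_1\le q\}$, which allows couplings among up to $q$ angles. Each $q\mathbf e_j$ is leading. Hence (A2) holds if the top harmonic of each angle has a coefficient of modulus at least $\alpha$. The couplings themselves may be arbitrarily weak. For fixed $d$, the potentials that satisfy this condition for some $\alpha>0$ form an open dense set.

**Coupled rotors.** Let $\Omega=\{\mathbf e_i-\mathbf e_j:i\ne j\}\cup\{\pm\mathbf e_i\}$. This is the XY model with arbitrary phase shifts and external fields. Every $\mathbf e_i-\mathbf e_j$ is leading, and (A2) holds if each rotor has at least one bond of strength at least $\alpha$.

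**Atoms in a periodic cell.** Take translation-invariant pair potentials, with frequencies $\kappa\otimes(\mathbf e_i-\mathbf e_j)$, where $\kappa\in\mathbb Z^3$ and $0<|\kappa|_1\le q'$. Then (A2) holds if each atom has one bond whose three top axial harmonics have coefficients of modulus at least $\alpha$.

### 4.2 Lower Bounds

**Proposition 4.1.** *Fix $t_0>0$. In parts 1 and 2, the goal is accuracy $\varepsilon$ with probability $2/3$, the parameters $q,\Delta,B,\alpha$ are suitable absolute constants, and $c>0$ depends only on $t_0$.*

1. *For $d\ge4$ and small $\varepsilon$, at least $c\,\varepsilon^{-2}\log d$ samples are needed, even if each sample is a whole trajectory on $[0,t_0]$.*
2. *For $d=1$ and small $\varepsilon$, at least $c\,\varepsilon^{-2}\exp\big(c\sqrt{\log(1/\varepsilon)}\big)$ snapshots are needed.*
3. *Every $H$ as in (1) shares a snapshot law with a real-analytic potential that has a different force field.*
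4. *For continuous-time Glauber dynamics, every finite Ising model shares a snapshot law with every sufficiently close Ising model.*

Parts 3 and 4 show that Theorem 3.4 extends neither to general analytic potentials nor to discrete spins.

## 5 Related Works

**Diffusion bridges.** De Bortoli et al. [10] preserve a coupling by conditioning the drift on the initial state. Luo et al. [1] give an equivariant construction and chain it along trajectories. These methods allow general networks and need paired data. Our question, how much data is needed to determine the Langevin dynamics behind the bridge, comes from Theorem 3.5 of [1].

**Learning graphical models.** Bounded-degree models can be learned from $O(\log d)$ Gibbs samples, both for discrete variables [6, 7] and for continuous ones [8]. Testing a candidate neighborhood against all small enlargements, as in Algorithm 1, goes back to Bresler, Mossel and Sly [11]. Since Gibbs samples can be hard to produce, another line of work learns from trajectories [12, 13, 14]. The result closest in aim to ours is that of Jayakumar et al. [9], who learn discrete models from metastable samples, with an error that depends on the degree of metastability. In Theorem 3.4 the law may be far from metastable, and the error tends to zero for each fixed law.

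**Low-frequency and population data.** Diffusions can be estimated from stationary observations at a fixed lag [15, 16]. Guan et al. [2, 3] prove identifiability from transient marginals at several times, and Wei and Lu [4] learn interactions from sequences of unlabeled configurations. Schwank and Drton [17] use one time point and assume a steady state. For quantum systems, random local Hamiltonians can be learned from access to their evolution at one long, unknown time [18]. We know of no earlier guarantee for learning an interacting diffusion from one marginal with an arbitrary unknown initial law.

**Analytic tools.** Proposition 3.3 is a quantitative, operator-valued version of the asymptotic expansion at an irregular singular point [19]. Its proof uses shrinking scales of norms, as in the abstract Cauchy–Kovalevskaya theorem [20]. The second part of Proposition 3.2 follows the idea of Wiman–Valiron theory [21]. The last step of the proof recovers information from power sums of zeros, as in Prony's method.

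## 6 Conclusion

For sparse trigonometric potentials with nondegenerate leading terms, a fixed positive time of Langevin evolution leaves a trace of the potential that no initial law can erase. That trace can be read from logarithmically many samples in polynomial time. Within this class, trajectories, initial states and equilibration are not needed to recover the dynamics.

## Limitations

The constants, including the exponent of $d$ in the running time, are large and not explicit, so Algorithm 1 is not a practical method. It relies on constant mobility and on a correctly specified finite dictionary. We do not know whether (A2) can be removed, or whether the factor $\log\log(1/\varepsilon)$ in the exponent is necessary.

## A Organization of the Appendix

Appendix B.1 derives the differential equation for $F$ and records two lemmas. Appendices B.2–B.4 prove Propositions 3.1–3.3, and Appendix B.5 proves Theorem 3.4. Appendices B.6 and B.7 prove the corollary and the lower bounds.

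## B Proof of Theorems

### B.1 Preliminaries

An operator $A$ on arrays has *order $o$* if $\|Af\|_{\lambda-h}\le Ch^{-o}\|f\|_\lambda$ for $0<h\le\lambda\le1$. The shifts $e_\omega$ commute and are bounded by $C$ in each norm, and $e_{\pm v}$ is the identity. Multiplication by $|p|_1$ has order 1. Multiplication by $|p|^2$ has order 2. So does the operator $(\mathsf Sf)_j=f_{j+1}$, because $(2j+2)^2e^{-2jh}\le Ch^{-2}$.

Write $D=w\,\partial_w$, and denote $D$ applied to a coefficient by a dot. Define

$$
H_-=\sum_{\ell(\omega)<0}\theta_\omega w^{\ell(\omega)}e_\omega,\qquad
V_+=\sum_{\ell(\omega)>0}\theta_\omega w^{\ell(\omega)}\omega^\perp e_\omega,\qquad
V_-=\sum_{\ell(\omega)\le0}\theta_\omega w^{\ell(\omega)}\omega^\perp e_\omega .
$$

The operators $H_\pm$ and each component of $V_\pm$ contain a bounded number of terms. The vector $V_+$ is supported in $S$. Since $v^\perp=0$, the exponents of $w$ in $V_\pm$ have modulus at most $Q-1$. The coefficients of $p\cdot V_\pm$ have order 1, uniformly in $d$, because the sum over coordinates costs only a factor $|p|_1$.

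By (3), the recursion (2) is the equation

$$
D\big(D+\dot H_++\dot H_-\big)F+2Q\big[p\cdot(p+V_++V_-)+\mathsf S\big]F=0. \tag{6}
$$

We have $[p,e_\omega]=\omega^\perp e_\omega$, so $[p,H_+]=V_+$. Conjugation by $e^{H_+}$ therefore replaces $p$ by $p-V_+$ and $D$ by $D-\dot H_+$. This gives

$$
\big(D-\dot H_+\big)\big(D+\dot H_-\big)u+2Q\big[(p-V_+)\cdot(p+V_-)+\mathsf S\big]u=0. \tag{7}
$$

The convergence of the series involved follows from Proposition 3.1, whose proof does not use (6) or (7).

**Lemma B.1.** *Suppose a polynomial of degree at most $n$, with values in a normed space, has norm at most $\eta$ at $n+1$ equally spaced points from $\zeta_0/2$ to $\zeta_0$. Then it has norm at most $22^n\eta$ on the disc $|\zeta|\le|\zeta_0|$.*

*Proof.* On this disc, the moduli of the Lagrange basis polynomials sum to at most $\sum_i(4n)^n/(i!(n-i)!)\le(8e)^n$. ∎

**Lemma B.2.** *For all $s$ and $Q$ there is $K$ with the following property. Let $\xi_1,\dots,\xi_s,\xi'_1,\dots,\xi'_s$ lie in the closed unit disc, and put $\sigma_n=\sum_i(\xi_i'^{\,n}-\xi_i^n)$. If $|\sigma_n|\le\eta$ for $Q<n\le Q+2s$, then $|\sigma_n|\le K\eta^{1/K}$ for $1\le n\le Q$.*

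*Proof.* The $2s$ points take at most $2s$ distinct nonzero values. If $\sigma_n=0$ for $Q<n\le Q+2s$, a Vandermonde determinant shows that each such value has the same multiplicity in both lists. Then $\sigma_n=0$ for all $n\ge1$.

Now apply the Łojasiewicz inequality [22, Corollary 2.6.7]. It states that if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $g$ vanishes wherever $f$ does, then $|g|^b\le c|f|$ for some $b,c>0$. Take $f=\sum_{Q<n\le Q+2s}|\sigma_n|^2$ and $g=\sum_{1\le n\le Q}|\sigma_n|^2$. ∎

### B.2 Proof of Proposition 3.1

**Time derivatives.** For a function $g$ on the torus, put $[g]_b=\sum_k|\hat g(k)|e^{b|k|_1}$, and let $r_0=20q$. For $0\le b<b+h\le r_0$,

$$
[Lg]_b\le(h^{-2}+Ch^{-1})[g]_{b+h}.
$$

Apply this $j$ times with $h=r_0/j$, and use $(2j)!\ge(2j/e)^{2j}$:

$$
\sup|L^jg|\le(j/r_0)^{2j}(1+C/j)^j[g]_{r_0}\le C\,(2j)!\,(10q)^{-2j}[g]_{r_0}. \tag{8}
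$$

For every $s\le t_0$, the number $M_j(k)$ is the integral of $L^jP_se^{-ik\cdot x}$ against the probability measure $\nu P_{t_0-s}$. It is therefore enough to bound $[P_se^{-ik\cdot x}]_{r_0}$ for one $s\le t_0$ of our choice.

**A comparison principle.** Suppose $W(s,k)>0$ satisfies $W(0,k)\ge e^{r_0|k|_1}$ and

$$
\partial_s\log W(s,k)+|k|^2\ \ge\ \sum_\omega|\theta_\omega||k\cdot\omega|\frac{W(s,k-\omega)}{W(s,k)} . \tag{9}
$$

Then $[P_se^{-ik\cdot x}]_{r_0}\le W(s,k)$. To see this, restrict the Fourier matrix of $L$ to a finite set of frequencies. Its exponential is dominated entrywise by that of the matrix with the same diagonal and with the off-diagonal entries replaced by their moduli. By (9), $W$ is a supersolution for the latter matrix. The Galerkin approximations converge in $L^2$, and Fatou's lemma gives the claim.

**The supersolution.** Write $n=|\ell(k)|$, $n_1=|k^\perp_S|_1$ and $n_2=|k_{S^c}|_1$. Then

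$$
|k|_1\le n+n_1+n_2,\qquad |k|^2\ge\frac{n^2}{2Q}+\frac{n_1^2}{2s_0}.
$$

For $0\le s\le\tau$, take

$$
W(s,k)=\exp\big(\Phi(s)-y(s)n-b(s)n_1+(r_0+s/\tau)n_2\big),
$$

with $\Phi(0)=0$, $y(0)=b(0)=-r_0$ and $|b|\le r_0$.

When $y\ge0$, the right side of (9) is at most

$$
\tfrac12|a|e^{Qy}n+C_1e^{(Q-1)y}(n+n_1)+C_1n_2,
$$

where $C_1$ does not depend on $\tau$. Indeed:

- For $\omega=\pm v$ we have $|k\cdot\omega|=n/2$. One of the two ratios of weights is at most $e^{Qy}$, and the other is at most $1$.
- The other active frequencies of nonzero level are supported in $S$, and their ratios are at most $Ce^{(Q-1)y}$.
- Frequencies of level zero have bounded ratios and contribute at most $C|k|_1$.

After enlarging $C_1$, the right side of (9) is also at most $C_1(n+n_1+n_2)$ when $-r_0\le y\le0$. Choose $\tau=\min(t_0,1/C_1)$. The term $n_2/\tau$ in $\partial_s\log W$ then absorbs $C_1n_2$.

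On $[0,\tau/2]$, move $y$ linearly to $0$ and $b$ linearly to $2$. The quadratic lower bound on $|k|^2$ shows that (9) holds with $\Phi'$ equal to a large constant.

Afterwards keep $b=2$ and let

$$
y'=\psi(y):=\tfrac12|a|e^{Qy}+\tfrac2\tau e^{(Q-1)y}.
$$

Maximizing over $n$ and $n_1$ shows that (9) holds with $\Phi'=2Q\psi(y)^2+Ce^{2(Q-1)y}$. Hence

$$
\frac{d\Phi}{dy}\le Q|a|e^{Qy}+Ce^{(Q-1)y},\qquad\text{so}\qquad\Phi\le|a|e^{Qy}+Ce^{(Q-1)y}.
$$

Since $\int_0^\infty dy/\psi(y)\le\tau/2$, the function $y(s)$ reaches any prescribed nonnegative value by time $\tau$. Stopping at that moment and using (8) proves (4).

Finally, $k$ is determined by $(\ell(k),k^\perp)$. So (4) bounds the coefficient of $w^n$ in $F$, in the norm $\|\cdot\|_1$, by $\exp(|a|e^{Qy}+Ce^{(Q-1)y}-y|n|)$. Taking $e^y=|w|+1$ and summing over $n$ gives (5). ∎

### B.3 Proof of Proposition 3.2

**Part 1.** We solve (2) backwards, so as to express the total mass $M_0(0)=1$ through coefficients of high level. For $n\ge0$ and $\ell(k)\ge0$, put

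$$
c_n=\frac{|a|^{n/Q}}{\Gamma(1+n/Q)},\qquad b_j(k)=\frac{M_j(k)}{c_{\ell(k)}} .
$$

Apply (2) at $k+v$ and solve for the term $\omega=v$. Write $n'=\ell(k)+Q$. We have $(k+v)\cdot v=n'/2$ and $c_{n'}/c_{n'-Q}=Q|a|/n'$. Thus $b_j(k)$ is a linear combination of three kinds of terms:

- A *principal step* to $b_j(k+v)$, with a coefficient of modulus $1+2Q|k^\perp|^2/n'^2$.
- A *time step* to $b_{j+1}(k+v)$, with a coefficient of modulus $2Q/n'^2$.
- *Side steps* to $b_j(k+v-\omega)$ for $\omega\ne v$. The moduli of their coefficients sum to at most $C(1+|k^\perp|_1/n')\,n'^{-1/Q}$.

The last bound uses $c_{n+i}/c_n\le C(n+Q)^{-1/Q}$ for $1\le i\le2Q$. Every step raises the level by at least $1$ and at most $2Q$.

Start from $b_0(0)=1$, and expand until the level first reaches or exceeds $n_*=\lceil Q|a|N\rceil$. This writes $1$ as a finite sum over paths.

After $s$ side steps we have $|k^\perp|_1\le Cs\le Cn'$. So the side steps at any level have total weight at most $Cn'^{-1/Q}$. Along a path with $s$ side steps in all, the principal steps contribute a factor of at most

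$$
\prod_{n\ge1}(1+Cs^2/n^2)\le e^{Cs}.
$$

Now sum over the distinct levels at which side steps and time steps occur. We use $\sum_{n\le n_*+Q}n^{-1/Q}\le CN^\beta$, and the fact that the $j$th elementary symmetric function of $(n^{-2})_{n\ge1}$ equals $\pi^{2j}/(2j+1)!$. The paths with $s$ side steps and $j$ time steps then have total absolute weight at most

$$
\frac{(CN^\beta)^s}{s!}\cdot\frac{(2Q\pi^2)^j}{(2j+1)!}. \tag{10}
$$

At the end of such a path, apply (4) with its free parameter equal to $Q^{-1}\log\big(\ell(k)/(Q|a|)\big)$. Stirling's formula gives

$$
|b_j(k)|\le(2j)!\,(10q)^{-2j}\,e^{CN^\beta+Cs}.
$$

Since $2Q\pi^2/(10q)^2<1/2$, these paths contribute at most $e^{CN^\beta}(CN^\beta)^s2^{-j}/s!$. For a large constant $C'$, the paths with $s+j>C'N^\beta$ therefore contribute at most $1/2$ in total.

By (10), the remaining paths have total weight at most $e^{CN^\beta}$. Hence there is a pair $(j,k)$ with

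$$
n_*\le\ell(k)<n_*+2Q,\qquad j+|k^\perp|_1\le CN^\beta,\qquad|M_j(k)|\ge c_{n_*}e^{-CN^\beta}.
$$

Next we remove the time derivatives. By $j$ applications of (2), $M_j(k)$ is a combination of values $M_0(k')$ with $|k'-k|_1\le qj$, and the moduli of the coefficients sum to at most $(CN^2)^j$. So some $k'$ satisfies

$$
|\ell(k')-n_*|+|k'^\perp|_1\le CN^\beta,\qquad|M_0(k')|\ge c_{n_*}e^{-CN^\beta\log N}.
$$

Take $p=k'^\perp$. Cauchy's inequality and Stirling's formula give

$$
\max_{|w|=e^y}|F(w)_0(p)|\ge|M_0(k')|\,N^{\ell(k')/Q}\ge\exp\big(|a|N-CN^\beta\log N\big).
$$

This proves part 1 for a large enough $C_*$.

**Part 2.** Write $w=e^{z_0}$ and $\mu=\sqrt{EN}$, so that $N^\beta\le\mu=o(N)$. For $|z-z_0|\le1$ and $0\le\lambda\le1$, put

$$
G(z,\lambda)=\log\|F(e^z)\|_\lambda-|a|e^{Q\operatorname{Re}z}.
$$

By (5), $G\le CE$. By hypothesis, $G(z_0,0)\ge-CE$.

Choose $(z_1,\lambda_1)$ at which $G(z,\lambda)-\mu(|z-z_0|+\lambda)$ is within $1$ of its supremum. Then $|z_1-z_0|+\lambda_1\le CE/\mu=o(1)$, and

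$$
G(z,\lambda_1+1/\mu)\le G(z_1,\lambda_1)+3\qquad\text{for }|z-z_1|\le1/\mu .
$$

Put $w_1=e^{z_1}$, $\chi=Q|a||w_1|^Q$ and $\mathfrak m=\|F(w_1)\|_{\lambda_1}>0$. On this disc, $|a|e^{Q\operatorname{Re}z}$ differs from its linearization at $z_1$ by $O(N/\mu^2)=O(1)$. Therefore

$$
\big\|e^{-\chi(z-z_1)}F(e^z)\big\|_{\lambda_1+1/\mu}\le C\mathfrak m\qquad\text{for }|z-z_1|\le1/\mu .
$$

Cauchy's estimates give, at $w_1$ and in the norm $\|\cdot\|_{\lambda_1}$,

$$
DF=\chi F+O(\mu\mathfrak m),\qquad D^2F=\chi^2F+O(\mu N\mathfrak m).
$$

In (6), we have $\dot H_++\dot H_-=Qaw_1^Q+O(N^\beta)$ and $\ddot H_++\ddot H_-=O(N)$. The term in square brackets is $O\big((\mu^2+N^\beta\mu)\mathfrak m\big)$. Hence

$$
\chi\,(\chi+Qaw_1^Q)=O(\mu N).
$$

Since $\chi$ is comparable to $N$, this gives $|a||w_1|^Q+aw_1^Q=O(\mu)=o(N)$. As $w_1/w=1+o(1)$, part 2 follows. ∎

### B.4 Proof of Proposition 3.3

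In (7), the only term containing $w^Q$ is $-Qaw^QDu$. All other exponents of $w$ lie in $[-Q,Q-1]$. The second-order terms, $D^2u$ and $2Q(|p|^2+\mathsf S)u$, have exponent zero.

Divide by $Qaw^Q$, put $\zeta=1/w$, and use the identities

$$
\zeta^iDu=D(\zeta^iu)+i\zeta^iu,\qquad \zeta^QD^2u=D\big(\zeta^QDu+Q\zeta^Qu\big)+Q^2\zeta^Qu .
$$

We obtain $Du=D(\mathcal P_1u)+\mathcal P_2u$, where

$$
\mathcal P_1=\frac{\zeta^Q}{Qa}D+\sum_{i=1}^{2Q}\zeta^i\mathsf B_i,\qquad
\mathcal P_2=\zeta^Q\mathsf B''+\sum_{i=1}^{2Q}\zeta^i\mathsf B_i' .
$$

Here the $\mathsf B_i$ are bounded, the $\mathsf B'_i$ have order 1, and $\mathsf B''$ has order 2. None of them depends on $w$.

Use the variable $z$, where $w=e^z$ and $D=\partial_z$. Let $z_0$ have real part $y$ and imaginary part $\varphi$. Integrating from $z_0$ gives

$$
u=f+\mathcal Tu,\qquad(\mathcal Tg)(z)=\mathcal P_1g(z)+\int_{z_0}^z\mathcal P_2g ,
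$$

where $f=(u-\mathcal P_1u)(z_0)$ is a constant array with $\|f\|_1<\infty$.

The operator $\mathcal T$ maps polynomials in $\zeta=e^{-z}$ to polynomials and raises the degree by at most $2Q$. No logarithm appears, because $\mathcal P_2$ produces only positive powers of $\zeta$. Therefore

$$
\Pi=\sum_{n<J}\mathcal T^nf
$$

is a polynomial of degree at most $2QJ$, and $u-\Pi=\mathcal T^Ju$.

For $0\le n\le J$, define rectangles and norms by

$$
\mathcal R_n=\Big\{|\operatorname{Re}z-y|\le2-\tfrac nJ,\ \ |\operatorname{Im}z-\varphi|\le\delta\big(2-\tfrac nJ\big)\Big\},\qquad
|g|_{(n)}=\sup_{z\in\mathcal R_n}e^{-J|z-z_0|}\|g(z)\|_{1-n/J}.
$$

In passing from index $n$ to $n+1$:

- $D$ costs a factor $eJ/\delta$, by Cauchy's estimate on discs of radius $\delta/J$.
- An operator of order $o$ costs $CJ^o$.
- Integration along the segment from $z_0$ gains a factor $1/J$.

Also $|\zeta|\le CN^{-1/Q}$ on $\mathcal R_0$. Once $N^{-1/Q}\le\delta^2$, we get

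$$
|\mathcal Tg|_{(n+1)}\le C\Big(\frac J{\delta N}+N^{-1/Q}+\frac JN\Big)|g|_{(n)}\le C\delta\,|g|_{(n)} .
$$

It remains to bound $u$. We have $H_+=aw^Q+O(|w|^{Q-1})$ in operator norm. By (5), on $\mathcal R_0$,

$$
\|u\|_1\le\exp\Big(|a||w|^Q\big(1-\cos Q(\operatorname{Im}z-\varphi)\big)+C|w|^{Q-1}\Big)\le e^{C\delta^2N+CN^\beta}\le e^{CJ}. \tag{11}
$$

Thus $\|\mathcal T^Ju\|_0\le e^{2J}(C\delta)^Je^{CJ}$ on $\mathcal R_J$, which is the claim. ∎

### B.5 Proof of Theorem 3.4

**Order of the constants.** The constants $C$ below do not depend on $\delta$ or $y_0$. First fix $\delta$ so small that $C\delta\le e^{-8}$ for each of the finitely many constants that occur in a product $C\delta$. Then take $y_0$ large. The letter $K$ denotes constants that may also depend on $\delta$ and $y_0$. Finally take $y$ large. All choices depend only on $(q,\Delta,B,\alpha,t_0)$, except that $y$ also depends on $\varepsilon$.

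Let $\rho$ be the average of the laws of $Y_1,\dots,Y_m$. It is a snapshot law.

**Step 1: Estimation error.** The algorithm uses frequencies with a bounded number of nonzero entries, each of size at most $KN$. There are at most $(dN)^K$ of them. By Hoeffding's inequality, with probability at least $1-\gamma$ all their coefficients $M_0(k)$ are estimated within $\eta$, provided that

$$
m\ge K\eta^{-2}\log(dN/\gamma).
$$

We work on this event.

Suppose $S\supset S_v$ and $1\le|w|\le2e^y$. Apply (4) with parameter $y+2$. The terms of $f_S$ are then bounded by $Ke^{CN-|\ell(k)|-2|k^\perp_S|_1}$. So the truncation error is at most $e^{-K'N}$, for any prescribed $K'$, once the cutoff constant is large. The retained terms contribute an error of at most $\eta e^{KN\log N}$. The same bounds hold for the sums used in the first step of the algorithm.

Every candidate satisfies $|e^{H'_+}|\le e^{CN}$, and $\delta^J\ge e^{-N}$. We can therefore take $\eta=e^{-KN\log N}$, with $K$ large, so that two things hold. The values $\hat F(w)_0(p)$ have error at most $1$. The values fitted in the test have error at most $\delta^J$ whenever $S\supset S_v$.

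Since $N=O(\log(1/\varepsilon))$, the sample size in the theorem suffices. There are at most $d^Ke^{KN}$ candidates and tests, which gives the running time.

**Step 2: Locating the ray.** In this step and the next, $o(\cdot)$ refers to $y_0\to\infty$.

By (5) and Cauchy's estimate, a fixed grid on the circle $|w|=e^{y_0}$ finds the maximum within $1$. Proposition 3.1 gives $\mathfrak a\le|a|+o(1)$ for every $a$. Proposition 3.2 gives $\mathfrak a\ge|a|-o(1)$ when $|a|\ge\alpha/2$. Hence every $v$ with $|a|\ge\alpha$ is kept, and every kept $v$ has $|a|\ge\alpha/2$.

Fix a kept $v$. By Proposition 3.2,

$$
|F(w^*)_0(p^*)|\ge e^{|a|N_0-o(N_0)},\qquad a(w^*)^Q=-|a|N_0+o(N_0). \tag{12}
$$

For large $y_0$, it follows that $|\hat a-a|\le\delta^3/2$. It also follows that $\varphi^*$ is within $\delta$ of an angle $\varphi$ to which Proposition 3.3 applies.

**Step 3: The approximating polynomials have few zeros.** Fix $S\supset S_v$ with $|S|\le2s_0$. For $x\in\mathbb R^S$, define

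$$
\Lambda_xf=\sum_{p:\,p_{S^c}=p^*_{S^c}}f_0(p)\,e^{ip_S\cdot x}.
$$

With respect to $\|\cdot\|_0$, the norm of $\Lambda_x$ and its Lipschitz constant in $x$ are at most $Ce^{(r+1)|p^*|_1}=e^{o(N_0)}$. For $\omega$ supported in $S$, we have $\Lambda_xe_\omega=e^{i\omega^\perp\cdot x}\Lambda_x$. Hence

$$
\Lambda_xF(w)=f_S(w,x),\qquad\Lambda_xu(w)=e^{H_+(w,x)}f_S(w,x),
$$

where $H_+(w,x)$ is defined like $H'_+(w,x)$, with the true coefficients.

For $n\ge0$, let $\Pi_n$ and $J_n$ be given by Proposition 3.3 at height $y_0+n$. Put

$$
\varrho_n=e^{-y_0-n},\qquad\kappa=2QJ_0 .
$$

Both $\Pi_n$ and $\Pi_{n+1}$ approximate $u$ on the segment $\{\varrho e^{-i\varphi^*}:\varrho_n/2\le\varrho\le\varrho_n\}$. We have $J_{n+1}\le CJ_n$ and $J_n\ge J_0(1+Qn)/2$. Lemma B.1 therefore gives

$$
\sup_{|\zeta|\le\varrho_n}\|\Pi_{n+1}-\Pi_n\|_0\le(C\delta)^{J_n}\le e^{-4J_0-2n\kappa}. \tag{13}
$$

Let $A_n$ be the Taylor polynomial of $\Pi_n$ of order $\kappa$ at $0$, so that $A_0=\Pi_0$. Apply Cauchy's coefficient bounds to each difference in (13) and sum. This gives

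$$
\sup_{|\zeta|\le\varrho_0}\|A_n-\Pi_0\|_0\le\sum_{l\ge0}(\kappa+1)e^{l\kappa}e^{-4J_0-2l\kappa}\le e^{-J_0}. \tag{14}
$$

In the same way, for $|\zeta|\le\varrho_n$,

$$
\|\Pi_n(\zeta)-A_n(\zeta)\|_0\le2\sum_{l<n}e^{-4J_0-2l\kappa}\big(|\zeta|/\varrho_l\big)^{\kappa+1}\le K|\zeta|^{\kappa+1}. \tag{15}
$$

By (11) and Lemma B.1, $\Pi_0$ is bounded by $K$ on $|\zeta|\le\varrho_0$. Hence so is $A_n$, and $\Pi_n$ is bounded by $K$ on $|\zeta|\le\varrho_n$. These bounds are uniform in $n$.

The number $F(w^*)_0(p^*)$ is a Fourier coefficient of $x\mapsto f_S(w^*,x)$. Also $\operatorname{Re}H_+(w^*,x)\ge-|a|N_0-CN_0^\beta$. By (12), some $x_0$ therefore satisfies $|\Lambda_{x_0}u(w^*)|\ge e^{-o(N_0)}$.

The errors in Proposition 3.3 and in (14) are at most $e^{-J_0}\le e^{-\delta^2N_0}$. So for large $y_0$ we have $|\Lambda_{x_0}A_n(1/w^*)|\ge e^{-o(N_0)}$ for every $n$. By the Lipschitz bound, there is a cube $\mathcal X$ of side $1/K$ around $x_0$ such that

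$$
|\Lambda_xA_n(1/w^*)|\ge1/K\qquad\text{for all }x\in\mathcal X,\ n\ge0. \tag{16}
$$

Now let $n=y-y_0$, $\varrho=\varrho_n$ and $g_x=\Lambda_x\Pi_n$. We claim that for large $y$ and every $x\in\mathcal X$, there is a radius $\varrho'\in[\varrho/2,\varrho]$ such that

$$
|g_x|\ge e^{-J}\ \text{ on }|\zeta|=\varrho',\qquad g_x\text{ has at most }\kappa\text{ zeros in }|\zeta|<\varrho'. \tag{17}
$$

By (16), the polynomial $\xi\mapsto\Lambda_xA_n(\varrho\xi)$, of degree at most $\kappa$, has a coefficient of modulus at least $\varrho^\kappa/K$. Choose a radius in $[1/2,1]$ at distance at least $1/(8\kappa)$ from the moduli of all its roots $\xi_l$. On that circle,

$$
|\xi-\xi_l|\ge\frac{1+|\xi_l|}{24\kappa}.
$$

Every coefficient is bounded by the modulus of the leading coefficient times $\prod_l(1+|\xi_l|)$. So the polynomial has modulus at least $\varrho^\kappa/K$ on the circle. For large $y$, this is more than twice the remainder $K\varrho^{\kappa+1}$ from (15), and more than $2e^{-J}$. Rouché's theorem gives (17).

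The bound $\kappa$ on the number of zeros does not depend on $y$, although the degree of $g_x$ does.

**Step 4: The truth is accepted.** Take $S'=S_v$ and round the true coefficients to the grid. By Step 2 this is a candidate. Every set $S$ in its test contains $S_v$.

Compare the fitted values with the polynomial $g_x$. At each node, Proposition 3.3 contributes an error of at most $K(C_0\delta)^J$. Estimation contributes at most $\delta^J$, and so does rounding if the mesh $e^{-KN}$ is fine enough. For large $y$, the Euclidean norm of the residual is at most

$$
K\sqrt{3QJ+1}\,(C_0\delta)^J\le(2C_0\delta)^J .
$$

So at least one candidate is accepted.

**Step 5: Every accepted candidate is accurate.** Fix an accepted candidate, and take $S=S'\cup S_v$. Let $x$ be a grid point in the cube $\mathcal X$, and put

$$
U(\zeta)=H'_+(1/\zeta,x)-H_+(1/\zeta,x)=\sum_{l=1}^QU_l(x)\,\zeta^{-l}.
$$

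The only frequency of level $Q$ is $v$, so $|U_Q|=|\theta'_v-a|\le2\delta^3$. The other coefficients are bounded by $C$. For large $y$, it follows that $|U|\le C\delta J$ on the annulus $\varrho/2\le|\zeta|\le\varrho$.

Let $\mathcal E=\sum_{s<J}U^s/s!$. This is a polynomial in $1/\zeta$ of degree at most $QJ$. On the annulus,

$$
|e^{\pm U}|\le e^J,\qquad|e^U-\mathcal E|\le(C\delta)^J .
$$

Acceptance, Step 1 and Proposition 3.3 provide a polynomial $\tilde g$ of degree at most $2QJ$ with $|e^Ug_x-\tilde g|\le(C\delta)^J$ at the nodes. Here and below we absorb constants $K$ into $e^J$, which is allowed for large $y$.

The function $(\zeta/\varrho)^{QJ}(\mathcal Eg_x-\tilde g)$ is a polynomial of degree at most $3QJ$, and it is at most $(C\delta)^J$ in modulus at the nodes. Lemma B.1 extends this bound to the disc. Hence

$$
|e^Ug_x-\tilde g|\le(C\delta)^J\qquad\text{on the whole annulus.}
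$$

On the circle of (17), we have $|e^Ug_x|\ge e^{-2J}$. Therefore, on that circle,

$$
\tilde g=e^Ug_x(1+h),\qquad|h|\le e^{-J}. \tag{18}
$$

The factors $e^U$ and $1+h$ have winding number zero. So $\tilde g$ and $g_x$ have the same number $s\le\kappa$ of zeros inside the circle. Divide these zeros by $\varrho'$, and call them $\xi'_1,\dots,\xi'_s$ and $\xi_1,\dots,\xi_s$ respectively.

Integrate $(\zeta/\varrho')^l$ against the logarithmic differential of (18), and integrate the term $\log(1+h)$ by parts. For every $l\ge1$,

$$
\Big|\sum_{j=1}^s\big(\xi_j'^{\,l}-\xi_j^l\big)+l\,U_l(x)\,\varrho'^{-l}\Big|\le2le^{-J},
$$

where $U_l=0$ for $l>Q$. The power sums with $Q<l\le Q+2s$ are thus at most $Ke^{-J}$ in modulus. By Lemma B.2, those with $l\le Q$ are at most $Ke^{-J/K}$. Since $\varrho'\le1$,

$$
|U_l(x)|\le Ke^{-J/K}\qquad(1\le l\le Q). \tag{19}
$$

Finally,

$$
U_l(x)=\sum_{\ell(\omega)=l}(\theta'_\omega-\theta_\omega)\,e^{i\omega^\perp\cdot x}
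$$

is a trigonometric polynomial in $x/Q$, of degree at most $qQ$ in each of at most $2s_0$ variables. Distinct frequencies of the same level have distinct $\omega^\perp$. Choose the fixed grid so fine that $\mathcal X$ contains $2qQ+1$ consecutive grid values in each coordinate. Interpolating (19) in one coordinate at a time gives

$$
|\theta'_\omega-\theta_\omega|\le Ke^{-J/K}\le\varepsilon\qquad\text{for all }\omega\text{ with }\ell(\omega)>0,
$$

by the choice of $J$.

Every recorded coefficient is therefore accurate. By (A2) and Step 2, every active frequency is recorded. The remaining coefficients are zero, as are their estimates. ∎

### B.6 Proof of Corollary 3.5

Suppose two potentials share a snapshot law. Run the algorithm on that law with $\gamma=1/4$ and with constants valid for both. With positive probability its output is within $\varepsilon$ of both coefficient vectors. Letting $\varepsilon\to0$ shows that they are equal.

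Thresholding removes every inactive frequency, keeps every frequency with $|\theta_\omega|>2\varepsilon$, and leaves errors of at most $2\varepsilon$. This proves part 1. It also gives $|\partial_j(H-\hat H)|\le2q\Delta\varepsilon$ for each coordinate $j$. By Girsanov's theorem,

$$
\operatorname{KL}(\mu\|\hat\mu)=\frac14\,\mathbb E\int_0^T|\nabla(H-\hat H)(X_t)|^2\,dt\le q^2\Delta^2\,Td\,\varepsilon^2 .
$$

The chain rule splits the left side into the divergence of the endpoint couplings and the mean divergence of the bridges. Both terms are nonnegative. ∎

### B.7 Proof of Proposition 4.1

**Part 1.** Take $\Omega=\{0<|\omega|_1\le2\}$, and let

$$
H_0=2\sum_j\cos2x_j,\qquad H_j=H_0+6\varepsilon\cos x_j .
$$

Start all trajectories at $0$. An $\varepsilon$-accurate estimator identifies $j\in\{1,\dots,d\}$. The divergence of the path law of $H_j$ from that of $H_0$ is at most $9t_0\varepsilon^2$. Fano's inequality then gives $9mt_0\varepsilon^2\ge\frac23\log d-\log2$.

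**Part 2.** Take $\Omega=\{\pm1\}$, $H=2\cos x$ and $H'=2(1+3\varepsilon)\cos x$. Let $\pi$ and $\pi'$ be their Gibbs laws, and put $f=d\pi'/d\pi-1$.

We have $[f]_{r_0}\le C\varepsilon$, so (8) gives $\|\cosh(\sqrt{-L})f\|_{L^2(\pi)}\le C\varepsilon$. Let $f_R$ be the projection of $f$ onto the eigenvalues of $-L$ that are at most $R$. Then

$$
\|f-f_R\|_{L^2(\pi)}\le C\varepsilon e^{-\sqrt R}.
$$

The function $g=e^{-t_0L}f_R$ has mean zero. By the one-dimensional Sobolev inequality,

$$
\sup|g|\le C\varepsilon\sqrt{1+R}\,e^{t_0R}.
$$

This is at most $1$ for $R=\log(1/\varepsilon)/(2t_0)$ and small $\varepsilon$. So $(1+g)\pi$ is a probability measure, and by reversibility it evolves under $H$ to $(1+f_R)\pi$ at time $t_0$.

The $\chi^2$ divergence of this snapshot law from $\pi'$ is at most $C\varepsilon^2e^{-2\sqrt R}$, and $\pi'$ is a snapshot law of $H'$. Le Cam's two-point bound gives the claim.

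**Part 3.** Let $\pi$ be the Gibbs law of $H$. Let $\psi$ be a nonconstant real eigenfunction, with $L\psi=-\lambda\psi$. It is real-analytic by elliptic regularity. For small $s\ne0$, the probability measure $(1+se^{\lambda t_0}\psi)\pi$ evolves to $(1+s\psi)\pi$ at time $t_0$. This is the Gibbs law, and hence a snapshot law, of $H-\log(1+s\psi)$.

**Part 4.** Let $\mathcal L_\theta$ be the Glauber rate matrix and $\pi_\theta$ the Gibbs law. The row vector $\pi_{\theta'}e^{-t_0\mathcal L_\theta}$ sums to one. It is strictly positive when $\theta'=\theta$, and hence for all nearby $\theta'$. Started from this vector, the dynamics of $\theta$ has law $\pi_{\theta'}$ at time $t_0$. ∎
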